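# Model-Based Mean-Field Reinforcement Learning Is Computationally Efficient Only in Dimension One

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based algorithms for Mean-Field Control (MFC) solve an optimistic planning problem in every episode, and their regret analyses take its solution for granted. We determine what this solution costs. We consider a fixed horizon, states on the $p$-dimensional torus, Gaussian noise, and analytic dynamics and rewards. We use no convexity, no regularization and no restriction on policies. With $\ell=\log(1/\varepsilon)$, we compute a globally $\varepsilon$-optimal policy in time $\exp(O(\ell^{p/2}\log\ell))$, and we prove a matching lower bound under the Exponential Time Hypothesis (ETH). For unknown dynamics we obtain regret $T^{1/2+o(1)}$ in every dimension, with total running time $T^{1+o(1)}$ when $p=1$. For $p\ge2$, under randomized ETH, the best regret attainable in polynomial time is $T\exp(-\Theta((\log T/\log\log T)^{2/p}))$, which is almost linear. We also prove a subpolynomial information gain bound for Gaussian kernels on the reachable probability measures.

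## 1 Introduction

Cooperative Multi-Agent Reinforcement Learning becomes difficult as agents are added, because the joint state space grows exponentially. *Mean-Field Control* replaces the joint state by the distribution of an infinite population of identical agents. The number of agents disappears, but the controller must now solve a nonconvex problem over probability measures.

Pásztor, Bogunovic and Krause (2023) introduced M³-UCRL, an optimistic model-based algorithm for MFC with unknown dynamics. Its regret bound assumes an oracle for planning, and it is sublinear only if the information gain of the statistical model grows slowly. They list both planning and information gain on probability spaces as open problems. Together these decide whether MFC can be learned efficiently.

We answer this question for analytic systems with Gaussian noise. Regret $T^{1/2+o(1)}$ is attainable in every dimension if computation is free. With computation counted, the picture is as follows, where $\ell=\log(1/\varepsilon)$ and the lower bounds assume randomized ETH.

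| Dimension | Time to plan to accuracy $\varepsilon$ | Best regret in time $\mathrm{poly}(T)$ |
|---|---|---|
| $p=1$ | $\exp(\Theta(\sqrt\ell\log\ell))=\varepsilon^{-o(1)}$ | at most $T^{1/2+o(1)}$ |
| $p=2$ | $\varepsilon^{-\Theta(\log\log(1/\varepsilon))}$ | $T^{1-\Theta(1/\log\log T)}$ |
| $p\ge3$ | $\exp(\Theta(\ell^{p/2}\log\ell))$ | $T\exp(-\Theta((\log T/\log\log T)^{2/p}))$ |

The hardness comes from the interaction: single-agent planning in fixed dimension takes time polynomial in $1/\varepsilon$ (Chow and Tsitsiklis, 1991).

**Related work.** Huang, Yardim and He (2024) extend the statistical analysis of MFC to model classes of bounded eluder dimension, also with an optimization oracle. Huang, He and Krause (2024) prove an exponential sample complexity lower bound for tabular MFC. Yardim, Goldman and He (2024) prove hardness results for mean-field Nash equilibria. Kane et al. (2022) establish a computational–statistical gap in single-agent RL as the feature dimension grows. In our gap, the dimension and horizon are fixed.

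Planning methods for MFC include dynamic programming on discretized measures (Gu et al., 2021), Fourier truncation (Delarue and Martini, 2024), and finite-population approximation (Picarelli et al., 2025). Frank–Wolfe and mirror descent methods have global guarantees under convexity conditions (Yu et al., 2026; Frikha and Haouas, 2026). We know of no earlier matching time bounds for the nonconvex problem. The natural baseline is dynamic programming over the $n=O(\ell^{p/2})$ Fourier coefficients that survive the noise. It costs $(1/\varepsilon)^{\Theta(n)}$, which is superpolynomial even for $p=1$. We replace the base $1/\varepsilon$ by $\log(1/\varepsilon)$.

Our planner uses real algebraic geometry. Koiran (1995) approximates volumes in definable families by sampling, and Lairez et al. (2019) compute the volume of one semialgebraic set to high precision. We need high precision and low algebraic degree simultaneously over a growing number of parameters. Our construction borrows from Thom's encoding of roots (Basu et al., 2006), from parallel root finding (Neff, 1994), and from the use of omitted values by Binyamini and Novikov (2019).

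**Main contributions.** We give a planner for nonconvex MFC (Theorem 1), a learning algorithm that needs no planning oracle (Theorem 2), matching computational lower bounds (Theorem 3), and an information gain bound (Theorem 4). The main technical step shows that parametric integrals of semialgebraic functions are $\varepsilon$-close to piecewise rational functions of degree $\mathrm{polylog}(1/\varepsilon)$.

## 2 Problem Statement

The state space is $\mathbb T^p=\mathbb R^p/\mathbb Z^p$, with coordinates in $[0,1)^p$. The action space is $\mathcal A=[-1,1]^q$ and the horizon is $H$.

**System Dynamics.** A representative agent starts at $s_0\sim\mu_0$ and follows
$$
a_h\sim\pi_h(\cdot\mid s_h),\qquad s_{h+1}=f_h(s_h,a_h,\mu_h)+\omega_h \pmod 1 .
$$
Here $\mu_h$ is the law of $s_h$, and the $\omega_h\sim N(0,\sigma^2I)$ are independent. A policy $\pi$ is any sequence of Markov kernels. The flow $(\mu_h)$ is deterministic, so allowing policies to depend on it does not increase the optimal value.

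**Mean-field Flow.** Let $g_\sigma$ be the density of the noise on the torus. For $h\ge1$, the distribution $\mu_h$ belongs to
$$
\mathcal M=\{\nu*g_\sigma:\nu\in\mathcal P(\mathbb T^p)\}.
$$
Let $e_1,e_2,\dots$ be the nonconstant real Fourier basis functions $\sqrt2\cos(2\pi k\cdot s)$ and $\sqrt2\sin(2\pi k\cdot s)$, ordered by $|k|$. Put $w_j=2\pi^2\sigma^2|k_j|^2\asymp j^{2/p}$. The density of $\mu=\nu*g_\sigma$ is
$$
\mu=1+\sum_{j\ge1}e^{-w_j}x_je_j,\qquad x_j=x_j(\mu)=\int e_j\,d\nu\in[-\sqrt2,\sqrt2].\tag{1}
$$
We set $\operatorname{dist}(\mu,\mu')=W_1(\nu,\nu')$. Let $X$ be the space of bounded periodic holomorphic functions on $\{|\operatorname{Im}s|_\infty<1\}$, with the supremum norm. Kantorovich duality gives
$$
\|\mu-\mu'\|_X\le C\operatorname{dist}(\mu,\mu'),\qquad |x_j(\mu)-x_j(\mu')|\le C\sqrt{w_j}\operatorname{dist}(\mu,\mu').\tag{2}
$$

**Performance metric.** We write $J(\pi)=\mathbb E\sum_{h=0}^{H-1}r_h(s_h,a_h,\mu_h)$ and $J^*=\sup_\pi J(\pi)$. *Planning to accuracy $\varepsilon$* means returning an $\varepsilon$-optimal policy and an estimate of $J^*$ with error at most $\varepsilon$. A learner that plays $\pi_1,\dots,\pi_T$ has regret $R_T=\mathbb E\sum_t(J^*-J(\pi_t))$.

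**Assumption 1.** We have $\mu_0\in\mathcal M$. Each $r_h$ and each coordinate of $f_h$ extends holomorphically, with modulus at most $B$, to the $\varrho$-neighborhood of $\mathcal Z=[0,1]^p\times\mathcal A\times\mathcal M$ in $\mathbb C^{p+q}\times X$.

Neighborhoods use the maximum norm. By Cauchy's estimate and (2), $f_h$ and $r_h$ are Lipschitz on $\mathcal Z$. Densities in $\mathcal M$ are bounded away from zero. The assumption therefore covers the reward $-\log\mu(s)$ and the congestion dynamics $s+a(4-4\mu(s))\Delta h$ used by Pásztor et al. (2023). It also covers fixed tanh networks applied to $(s,a)$ and a histogram of $\mu$.

**Computation and feedback.** The parameters $p,q,H,B,\varrho$ and the rational number $\sigma>0$ are fixed, and constants may depend on them. We count bit operations. A policy is returned as a sampling program that runs within the same time bound.

A planner may request any number of bits of a Fourier coefficient of $\mu_0$. It may do the same for $f_h$ and $r_h$ at real points of the above neighborhood, with $\mu$ a trigonometric polynomial.

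A learner has this access to $r_h$ and $\mu_0$, but not to $f_h$. In each episode it observes the representative agent's states, actions, and next positions before reduction modulo one. It may also query Fourier coefficients of $\mu_h$. Observations have arbitrary errors of size at most $T^{-C}$, for a constant $C$ chosen by the learner.

## 3 The FM-UCRL Algorithm

The *Fourier-Moment Upper-Confidence RL* algorithm follows the optimistic scheme of M³-UCRL, with optimism expressed as a reward bonus.

**Statistical Model.** Let $\Omega_n=[0,1]^p\times\mathcal A\times[-2,2]^n$. A function on $\Omega_n$ acts on $\mathcal Z$ through $x_1(\mu),\dots,x_n(\mu)$.

**Lemma 1.** For every integer $\ell\ge2$ there are $n=O(\ell^{p/2})$, $d=\exp(O(\ell^{p/(p+2)}))$ and an explicit map $\phi:\Omega_n\to[-1,1]^d$ with these properties.

1. Its coordinates are $O(\ell)$-Lipschitz in the maximum norm. They are polynomials of degree $O(\ell)$ on each box of a common partition into $O(1)$ boxes.
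2. Every scalar function $g$ with the regularity in Assumption 1 satisfies $\sup_{\mathcal Z}|g-\theta^\top\phi|\le2^{-\ell}$ for some $\theta$ with $|\theta|_\infty\le B$.
3. Given access to $g$, one can compute $O(\ell)$ bits of each entry of $\theta$ in time $\ell^{O(n)}$.

**Algorithm.** Set $\ell=\lceil\log_2T\rceil$ and $\beta=C_0\sqrt{d\ell}$, where $C_0$ and $C_1$ below are sufficiently large constants. Let $\hat r_h$ be the approximation of $r_h$ from Lemma 1, clipped to $[-B,B]$.

> **Algorithm 1 (FM-UCRL).** For $t=1,\dots,T$:
>
> 1. For each $h$, put $V_{t,h}=I+\sum_{i<t}\phi(z_{i,h})\phi(z_{i,h})^\top$, where $z_{i,h}=(s_{i,h},a_{i,h},\mu_{i,h})$.
> 2. Estimate $f_h$ by ridge regression on $\phi$, and clip its coordinates to $[-B,B]$ to obtain $\hat f_{t,h}$.
> 3. Put $b_{t,h}(z)=\min\{C_0,\beta\|\phi(z)\|_{V_{t,h}^{-1}}\}+C_0/T$.
> 4. Plan to accuracy $1/T$ for dynamics $\hat f_{t,h}$ and rewards $\hat r_h+C_1b_{t,h}$, and play the resulting policy.

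**Planning.** Let $G_h(s,a,x)\in\mathbb R^{n+1}$ be an agent's contribution to the current reward and to the next $n$ Fourier moments. We show that it suffices to consider policies
$$
a_{\lambda,x}(s,\xi)\in\arg\max_{a\in\mathcal A}\big[\langle\lambda,G_h(s,a,x)\rangle+\langle\xi,a\rangle\big],\qquad \xi\sim\mathrm{Unif}[0,1]^q.\tag{3}
$$
The random linear term is the perturbation of Hannan (1957). This leaves $O(n)$ real unknowns, linked by integrals of discontinuous functions. We replace those integrals by piecewise rational functions of degree $\ell^{O(1)}$ and solve the resulting polynomial inequalities.

## 4 Theoretical Analysis

All results are under Assumption 1, and their proofs are in the appendices.

**General Planning and Regret Bounds.**

**Theorem 1.** A deterministic algorithm plans to accuracy $2^{-\ell}$ in time $\exp(O(\ell^{p/2}\log\ell))$.

**Theorem 2.** FM-UCRL has regret
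$$
R_T\le\sqrt T\,\exp\big(O((\log T)^{p/(p+2)})\big)=T^{1/2+o(1)}.
$$
It takes time $\exp(O((\log T)^{p/2}\log\log T))$ per episode. For $p=1$, the total time is $T^{1+o(1)}$.

**Corollary 1.** For $p\ge2$, some polynomial-time learner has regret at most $T\exp(-c(\log T/\log\log T)^{2/p})$ for a constant $c>0$ and all large $T$.

**Lower Bounds.** Theorem 1 and Corollary 1 are optimal up to the constants in their exponents.

**Theorem 3.** Fix any $p,q\ge1$, $H\ge2$ and rational $\sigma>0$, and take $B=4$ and $\varrho=1$.

1. Under ETH, there is $c>0$ such that no deterministic algorithm plans to accuracy $2^{-\ell}$ in time $O(\exp(c\,\ell^{p/2}\log\ell))$.
2. Let $p\ge2$ and assume randomized ETH. For every polynomial-time learner there is $C$ such that its worst-case regret is at least
$$
T\exp\big(-C(\log T/\log\log T)^{2/p}\big)
$$
for infinitely many $T$. This holds even if the dynamics are revealed to it.

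The hard instances have one decision step, linear dynamics, a uniform initial distribution, and a reward quadratic in $\mu$. The proof also applies when the benchmark is the best deterministic 1-Lipschitz policy.

**Bounds for Gaussian Process Models.** For a kernel $k$ on $\mathcal Z$ with $k(z,z)\le1$, let $\gamma_T$ be the supremum of $\frac12\log\det(I+[k(z_i,z_j)]_{i,j})$ over $z_1,\dots,z_T\in\mathcal Z$.

**Theorem 4.** If the unit ball of the RKHS of $k$ has the regularity in Assumption 1, then $\gamma_T\le\exp(O((\log T)^{p/(p+2)}))$. This applies to
$$
k(z,z')=\exp\big(-|s-s'|^2-|a-a'|^2-\mathrm{MMD}(\mu,\mu')^2\big)
$$
for the maximum mean discrepancy of any bounded continuous base kernel.

The base kernel need not be smooth, because the noise smooths every distribution that the learner can encounter.

## 5 Conclusion

Analytic MFC with Gaussian noise is statistically tractable in every fixed dimension. Under randomized ETH, polynomial time and regret $T^{1-\Omega(1)}$ are compatible exactly when $p=1$.

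These are asymptotic worst-case results. The constants in our exponents depend on $H$, $p$, $q$ and $\sigma$ and are large, so we do not propose the planner for practical use. The hard instances depend on the target accuracy and have rewards of size $\varepsilon^{\Omega(1)}$. The optimal dependence on the horizon is not addressed here.

## A Preliminaries on Real Algebraic Geometry

We work with $N\le\ell^{O(1)}$ variables. A polynomial is *small* if it has integer coefficients and its degree and coefficient bit length are $\ell^{O(1)}$. A small rational function is a quotient of two such polynomials. Sums, products and determinants formed from $\ell^{O(1)}$ small polynomials are small, and can be computed in time $\ell^{O(N)}$.

A set is *tame* if it is given by a first-order formula with $O(1)$ quantified real variables and $\ell^{O(1)}$ atoms, each a sign condition on a small polynomial. A function is tame if its graph is. A sum of many tame functions need not be tame: a sum of $\ell$ square roots can have algebraic degree $2^\ell$. Appendix B.2 overcomes this obstacle.

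We use three classical facts.

**Fact 1** (cylindrical decomposition; Basu et al., 2006, Chapters 5 and 11). Consider $\ell^{O(1)}$ small polynomials in $(u,v)$, where $u\in\mathbb R^N$ and $v\in\mathbb R^{O(1)}$. Eliminating the coordinates of $v$ from last to first gives, in time $\ell^{O(N)}$, nonzero small polynomials $P(u,v_1)$ and $E(u)$ with the following properties.

- Above each connected component of $\{E\ne0\}$ there is a cylindrical decomposition into $\ell^{O(1)}$ cells on which the given polynomials have constant signs.
- Its sections in the $v_1$ direction are continuous roots of $P$.
- The fiber of the decomposition over a rational $u$ is computable in time polynomial in $\ell^N$ and the bit length of $u$.

In particular, a formula in these polynomials that quantifies the last coordinates of $v$ has constant truth value on each cell in the remaining coordinates.

**Fact 2** (sampling; Basu et al., 2006, Chapter 13). For a nonzero small polynomial $E$, one can compute in time $\ell^{O(N)}$ a list of rational points of $\{E\ne0\}$ that meets every connected component.

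**Fact 3** (Schottky's theorem). If $y$ is holomorphic on the unit disc, omits $0$ and $1$, and satisfies $|y(0)|\le4$, then $|y|$ is bounded by an absolute constant on the disc of radius $1/2$.

## B Planning Bound Proof

### B.1 Approximating the model

**Proof of Lemma 1.** We use a weighted Taylor expansion, as in Cohen et al. (2011). Since $\|e_j\|_X\le\exp(O(\sqrt{w_j}))$, there is a constant $m$ such that
$$
\sum_{j>m}4e^{-w_j/2}\|e_j\|_X\le\varrho/2\qquad\text{and}\qquad w_j\ge2\ \text{ for }j>m.
$$
Put $v=(s,a,x_1,\dots,x_m)$. Take a grid of small constant dyadic mesh $\kappa$ in these coordinates, with tensor-product hat functions $\chi_i$ centered at the grid points $v_i$. Keep those whose supports meet the image of $\mathcal Z$. They sum to one on that image.

By (1), if $\kappa$ is small enough, then $g$ is holomorphic and bounded by $B$ on each polydisc
$$
|v-v_i|_\infty\le3\kappa,\qquad |x_j|\le2e^{w_j/2}\quad(j>m).
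$$
Use the variables $y=((v-v_i)/\kappa,x_{m+1}/2,x_{m+2}/2,\dots)$. Give weight $1$ to the coordinates of $v$ and weight $w_j/2$ to $x_j$. Let $|\alpha|_w$ be the weighted degree of $y^\alpha$. Cauchy's estimate bounds its Taylor coefficient by $Be^{-|\alpha|_w}$.

For $0<t\le1$, put $Z(t)=\sum_\alpha e^{-t|\alpha|_w}$. Factoring the sum gives
$$
\log Z(t)\le O(\log(2/t))-\int_0^\infty\log\big(1-e^{-ctu^{2/p}}\big)\,du=O(t^{-p/2}).
$$
Thus the series converges absolutely for $|y|_\infty\le1$. Its sum is $g$, by Taylor's theorem in finitely many variables and continuity.

Keep the terms with $|\alpha|_w\le L=C\ell$. The remainder is at most $Be^{-L/2}Z(1/2)\le2^{-\ell}$. The retained terms have degree at most $L$ and involve only the $O(\ell^{p/2})$ indices with $w_j\le2L$. Their number is at most $e^{tL}Z(t)$, which is $\exp(O(\ell^{p/(p+2)}))$ for $t=\ell^{-2/(p+2)}$.

The features are the products $\chi_iy^\alpha$. Properties 1 and 2 follow because $|y|_\infty\le1$ on the support of $\chi_i$. Finite differences with step $2^{-\ell^{O(1)}}$ compute each coefficient from $\ell^{O(n)}$ evaluations with $\ell^{O(1)}$ bits, which gives property 3. ∎

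**Lemma 2.** Suppose $|f_h-\hat f_h|+|r_h-\hat r_h|\le b_h$ on $\mathcal Z$. Fix a policy. Let $\hat\mu_h$ and $\hat J$ be its flow and value in the model $(\hat f,\hat r)$, and let $\hat b_h$ be the expectation of $b_h(s_h,a_h,\hat\mu_h)$ in that model. Then
$$
\operatorname{dist}(\mu_h,\hat\mu_h)\le C\sum_{j<h}\hat b_j,\qquad |J-\hat J|\le C_1\sum_h\hat b_h .
$$

*Proof.* Start from the law of $\hat f_h(s,a,\hat\mu_h)$ under $\hat\mu_h\pi_h$. Replace $\hat f_h$ by $f_h$, then its last argument by $\mu_h$, then the law of $s$ by $\mu_h$. In $W_1$, the first change costs at most $\hat b_h$. Each of the others costs at most $C\operatorname{dist}(\mu_h,\hat\mu_h)$, by Lipschitz continuity and the total variation bound implied by (2). Induction proves the first claim. The same three changes in the expected reward prove the second. ∎

### B.2 Parametric integrals are almost piecewise rational

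In this subsection $\delta=2^{-\ell^{O(1)}}$ is a prescribed accuracy in $(0,1)$. Every construction takes time $\ell^{O(N)}$, times a polynomial in the bit length of any supplied point.

**Proposition 1.** Let $U\subset\mathbb R^N$ be an open box whose corners have $\ell^{O(1)}$ bits. Let $g$ be tame on $U\times[0,1]^k$, where $k=O(1)$ and $|g|\le2^{\ell^{O(1)}}$. One can compute a nonzero small polynomial $E$ with the following property. On each connected component $\mathcal C$ of $U\cap\{E\ne0\}$ there is a small rational function $R_{\mathcal C}$, whose denominator does not vanish on $\mathcal C$, such that
$$
\Big|R_{\mathcal C}(z)-\int_{[0,1]^k}g(z,t)\,dt\Big|\le\delta\qquad(z\in\mathcal C).
$$
One can compute $R_{\mathcal C}$ from any rational point of $\mathcal C$.

We first turn the integral into a short sum of algebraic functions, and then approximate each of them by a rational function.

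A *tame sum* is a function $g(u)=\sum_{v:(u,v)\in Z}v_1$, where $v\in\mathbb R^{O(1)}$, the set $Z$ is tame with finite fibers, and $|v_1|\le2^{\ell^{O(1)}}$ on $Z$. A cylindrical cell with finite fibers is a graph. Hence Fact 1 gives $P$ and $E$ such that, on each component of $\{E\ne0\}$, the function $g$ is a sum of $\ell^{O(1)}$ continuous roots of $P$.

**Lemma 3.** For a tame sum $g(u,t)$ with $t\in[0,1]$, one can compute a tame sum $g'(u)$ and a nonzero small polynomial $E'(u)$ such that $|g'(u)-\int_0^1g(u,t)\,dt|\le\delta$ whenever $E'(u)\ne0$.

*Proof.* Rescale so that $|v_1|\le1$. Take $P(u,t,y)$ and $E(u,t)$ as above. Among $\deg P+1$ equally spaced candidates in each interval, choose $c_1\in[2,3]$ and $c_2\in[4,5]$ with $P(\cdot,\cdot,c_i)\not\equiv0$. Multiply $E$ by:

- the leading coefficient of $P$ in $y$;
- the first nonzero principal subresultant coefficient of $P$ and $\partial_yP$;
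- the product $P(u,t,c_1)P(u,t,c_2)$.

At complex $t$ with $E(u,t)\ne0$, the polynomial $P(u,t,\cdot)$ has constant degree and a constant number of distinct roots. These roots are locally holomorphic in $t$ and differ from $c_1$ and $c_2$.

Let $E'$ be the leading coefficient of $E$ in $t$, and fix $u$ with $E'(u)\ne0$. The *breakpoints* are $0$, $1$, and the real parts in $(0,1)$ of the complex zeros of $E(u,\cdot)$.

Let $\alpha<\beta$ be consecutive breakpoints. On $(\alpha,\beta)$, the function $g(u,\cdot)$ is a sum of $\ell^{O(1)}$ continuous roots $y(t)\in[-1,1]$. Each extends holomorphically to the simply connected strip $\alpha<\operatorname{Re}t<\beta$, where it omits $c_1$ and $c_2$. Apply Fact 3 to $(y-c_1)/(c_2-c_1)$ on discs centered at real points, and then apply Cauchy's estimate. After rescaling $(\alpha,\beta)$ to $(0,1)$, we obtain
$$
\frac{|y^{(j)}(t)|}{j!}\le C\Big(\frac2{\min(t,1-t)}\Big)^j.\tag{4}
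$$

One quadrature rule works for all functions satisfying (4). Discard $[0,2^{-j}]$ and $[1-2^{-j},1]$. Divide the rest into $O(j)$ dyadic intervals, each no longer than a quarter of its distance to $\{0,1\}$. On each interval, integrate the polynomial that interpolates at $j$ equally spaced interior points. By (4) and the interpolation remainder formula, the total error is $O(2^{-j})$. Take $j=\ell^{O(1)}$ large enough. The rule has $\ell^{O(1)}$ distinct nodes $t_i$ and weights $\tau_i$, all rational with $\ell^{O(1)}$ bits.

Define the fiber of $Z'$ over $u$ to consist of the tuples $(\tau v_1,v,t,\tau,\alpha,\beta)$ such that:

- $\alpha<\beta$ are consecutive breakpoints;
- $(t,\tau)=(\alpha+(\beta-\alpha)t_i,\ (\beta-\alpha)\tau_i)$ for some $i$;
- $(u,t,v)\in Z$.

Make the fiber empty if $E'(u)=0$. These conditions use $O(1)$ new variables and $\ell^{O(1)}$ atoms, so $Z'$ defines the required tame sum. ∎

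The next lemma is a quantitative complex analogue of Thom's lemma. It says that a root is determined to high accuracy by *constant* relative approximations of the derivatives at that root.

**Lemma 4.** Let $F$ be a polynomial of degree at most $D$ whose largest coefficient has modulus one. Let $y,\zeta$ be roots with $|y|\le1$ and $|\zeta-y|\le1$. If
$$
|F^{(j)}(\zeta)-F^{(j)}(y)|\le\tfrac18|F^{(j)}(y)|+\eta\qquad(1\le j\le D),
$$
then $|\zeta-y|^D\le20\eta$.

*Proof.* Put $\tau=\zeta-y$, $a_j=\tau^jF^{(j)}(y)$ and $M=\max_{j\ge1}|a_j|$. For $j\ge0$, Taylor's formula gives
$$
\tau^j\big(F^{(j)}(\zeta)-F^{(j)}(y)\big)=a_{j+1}+\sum_{i\ge2}\frac{a_{j+i}}{i!}.
$$
The left side vanishes for $j=0$, and otherwise has modulus at most $M/8+\eta$. Hence $M\le M/8+\eta+(e-2)M$, so $M\le7\eta$.

Expanding $F$ around $y$ shows that each of its coefficients has modulus at most $e\max_j|F^{(j)}(y)|$. Therefore $M\ge|\tau|^D/e$, and the claim follows. ∎

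**Lemma 5.** Let $P(z,y)$ be small, of degree $D\ge1$ in $y$. One can compute a nonzero small $E(z)$ with the following property. If $\mathcal C\subset\{E\ne0\}$ is connected and $y:\mathcal C\to[-1,1]$ is a continuous root of $P$, then $y$ is within $\delta$ of a small rational function whose denominator does not vanish on $\mathcal C$. This function is computable from a rational point $z_0\in\mathcal C$ and the algebraic number $y(z_0)$.

*Proof.* **Step 1: Selecting the root.** Put $\eta=(\delta/2)^D/20$. Fix $z$ at which the leading coefficient of $P$ is nonzero. Divide $P(z,\cdot)$ by a coefficient of largest modulus to obtain $F$. Define $F_0(\zeta)=\zeta$ and $F_j=F^{(j)}$ for $1\le j\le D$.

For $0\le j\le D$, put $m_j=|F_j(y)|/8+\eta$. Choose a power of two $r_j\in(m_j/6,m_j/3]$ and a center $b_j\in r_j\mathbb Z$ within $r_j/2$ of $F_j(y)$. Split the annulus $r_j\le|\cdot-b_j|<2r_j$ into $D+1$ annuli of equal width. One of them contains no value of $F_j$ at a complex root of $F$. Let $R_j$ be its middle radius.

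Call a root $\zeta$ *selected* if $|F_j(\zeta)-b_j|<R_j$ for every $j$. The root $y$ is selected. A selected root satisfies $|F_j(\zeta)-F_j(y)|\le m_j$ for every $j$, so it lies within $\delta/2$ of $y$ by Lemma 4.

**Step 2: Averaging the selected roots.** Define
$$
W(\zeta)=\prod_{j=0}^D\Big[1+\Big(\frac{F_j(\zeta)-b_j}{R_j}\Big)^K\Big]^{-1},\qquad R=\frac{\sum_\zeta\zeta W(\zeta)}{\sum_\zeta W(\zeta)},
$$
where the sums run over the complex roots with multiplicity.

At each root, $|F_j(\zeta)-b_j|/R_j$ differs from one by at least $1/(4D+4)$. Put $\delta'=\delta/(10D)$. For sufficiently large $K=\ell^{O(1)}$, selected roots satisfy $|W(\zeta)-1|\le\delta'$, and all other roots satisfy $(1+|\zeta|)|W(\zeta)|\le\delta'$. The factor $j=0$ handles large $|\zeta|$. It follows that the denominator of $R$ is nonzero and $|R-y|\le\delta$.

If $\mathsf M(z)$ is the companion matrix of $P(z,\cdot)$, then $R=\operatorname{tr}(\mathsf MW(\mathsf M))/\operatorname{tr}W(\mathsf M)$. With the choices of Step 1 fixed, Cramer's rule expresses $R$ as a small rational function of $z$. Its denominator is nonzero wherever those choices are valid.

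**Step 3: Keeping the choices constant.** We have $\eta/6\le r_j\le(D+1)!$ and $|b_j|/r_j\le49$. So for each $j$ there are only $\ell^{O(1)}$ possible triples $(r_j,b_j,R_j)$.

The validity of a triple, and of the choice of largest coefficient, is a tame condition on $(z,y)$. Its only quantified variables are $\operatorname{Re}\zeta$ and $\operatorname{Im}\zeta$. Apply Fact 1, with $v=(y,\operatorname{Re}\zeta,\operatorname{Im}\zeta)$, to $P$ and the $\ell^{O(1)}$ polynomials in all these conditions. Include the leading coefficient of $P$ as a factor of $E$.

The graph of $y$ over $\mathcal C$ lies in a single section of the decomposition. Choices valid at $z_0$ are therefore valid throughout $\mathcal C$. They can be found at $z_0$ separately for each $j$. ∎

**Proof of Proposition 1.** The function $g$ is a tame sum. Apply Lemma 3 once for each integration variable, with accuracy $\delta/(2k)$. At each step, also exclude the zeros of the leading coefficient of the previous exceptional polynomial in the variable being integrated. The previous exceptional set then meets the line of integration in finitely many points, so the errors add.

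We obtain a tame sum in $z$ that is within $\delta/2$ of the integral outside the zeros of a nonzero small polynomial. By Fact 1, it is a sum of $\ell^{O(1)}$ bounded continuous roots on each component. Rescale these roots and apply Lemma 5 with total error $\delta/2$. Add the resulting rational functions, and let $E$ be the product of all exceptional polynomials. ∎

### B.3 Proof of Theorem 1

A *tame model* consists of continuous tame functions $\hat f_h,\hat r_h$ on $\Omega_n$, with $n=O(\ell^{p/2})$, that are bounded by a constant and $L$-Lipschitz in $x$, where $1\le L\le2^{O(\ell)}$.

**Proposition 2.** In a tame model, one can compute in time $\ell^{O(\ell^{p/2})}$ the parameters of a $2^{-\ell}$-optimal policy of the form (3), and the optimal value $\hat J^*$ up to $2^{-\ell}$.

*Proof.* **Step 1: Finitely many moments.** Let $\delta=2^{-C\ell}$ for a large constant $C$. Enlarge $n$, keeping $w_n=O(\ell)$, so that the tail of (1) is a sufficiently small multiple of $\delta$. Define
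$$
G_h(s,a,x)=\Big(1+\sum_{j\le n}e^{-w_j}x_je_j(s)\Big)\big(\hat r_h,\ e_1(\hat f_h),\dots,e_n(\hat f_h)\big),
$$
with the trigonometric functions and constants replaced by rational polynomial approximations. Degree and bit length $\ell^{O(1)}$ make the resulting error at most $\delta/4$.

Let $x^0$ be a sufficiently accurate rounding of $(x_j(\mu_0))_{j\le n}$. A sequence $y^{h+1}=(\rho^h,x^{h+1})\in\mathbb R\times[-2,2]^n$ is a *$\delta'$-trajectory* of $\pi$ if
$$
\Big|y^{h+1}-\iint G_h(s,a,x^h)\,\pi_h(da\mid s)\,ds\Big|_\infty\le\delta'\qquad(0\le h<H).
$$
The actual expected rewards and moments of $\pi$ in the tame model form a $\delta$-trajectory.

Before the polynomial replacement, $G_h$ is $O(L\sqrt{w_n})$-Lipschitz in $x$. By induction, every $7\delta$-trajectory is therefore within $O(\delta(L\sqrt{w_n})^H)$ of the actual one. For large $C$, every such trajectory satisfies
$$
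\Big|\sum_h\rho^h-\hat J(\pi)\Big|\le2^{-\ell}/4.\tag{5}
$$

**Step 2: Finitely many policy parameters.** Break ties in (3) lexicographically, and put
$$
I_h(\lambda,x)=\iint G_h\big(s,a_{\lambda,x}(s,\xi),x\big)\,ds\,d\xi .
$$
The maximum in (3) is convex in $\xi$, and each maximizer is a subgradient. The maximizer is thus unique for almost every $\xi$. By dominated convergence, $I_h$ is continuous. For fixed $x$, it is also the gradient in $\lambda$ of
$$
\Psi(\lambda)=\iint\max_a\big[\langle\lambda,G_h(s,a,x)\rangle+\langle\xi,a\rangle\big]\,ds\,d\xi .
$$

Let $y=\iint G_h(s,a,x)\,\pi_h(da\mid s)\,ds$ for an arbitrary kernel $\pi_h$. Then $\Psi(\lambda)\ge\langle\lambda,y\rangle-q$ and $\Psi(0)\le q$. Consequently $\Psi(\lambda)-\langle\lambda,y\rangle+\delta|\lambda|_1$ has a minimizer, and it satisfies
$$
|\lambda|_1\le2q/\delta,\qquad |I_h(\lambda,x)-y|_\infty\le\delta.\tag{6}
$$

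All coordinates of $G_h$ are polynomials in $s$, $x$ and the same $p+1$ numbers $\hat f_h,\hat r_h$. Condition (3) can therefore be expressed by quantifying a competing action and the values of $\hat f_h,\hat r_h$ at both actions. This uses $O(1)$ variables, so each coordinate of the integrand of $I_h$ is tame.

**Step 3: Searching.** Let $z=(\lambda^h,y^{h+1})_{h<H}$, which has $N=O(n)$ coordinates. It ranges over an open box $U$ with $x^h\in(-2,2)^n$, large enough to contain all actual rewards and the vectors in (6). Define
$$
\operatorname{res}(z)=\max_h|y^{h+1}-I_h(\lambda^h,x^h)|_\infty .
$$
Apply Proposition 1 to every coordinate of every $I_h$. Let $E$ be the product of the resulting polynomials and the equations of the faces of $U$. For a threshold $\vartheta$, run the following test.

1. By Fact 2, find a point in every component $\mathcal C\subset U$ of $\{E\ne0\}$, and compute its rational approximations $R_{\mathcal C,h}$.
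2. For each $\mathcal C$, write the conditions $|y^{h+1}-R_{\mathcal C,h}(z)|_\infty<4\delta$ and $\sum_h\rho^h>\vartheta$ as strict polynomial inequalities, using squared denominators. Apply Fact 2 to the product of $E$ and their nonzero polynomials.
3. At each resulting point of $U$, compute $\operatorname{res}$ up to $\delta$, using Proposition 1 at that point. Accept the point if the computed value is at most $6\delta$ and $\sum_h\rho^h>\vartheta$.

The test takes time $\ell^{O(N)}$. An accepted point is a $7\delta$-trajectory of its policy (3). By (5), that policy has value greater than $\vartheta-2^{-\ell}/4$.

Conversely, suppose $\vartheta<\hat J^*$. By Step 1 and (6), the open set
$$
\Big\{z\in U:\ \operatorname{res}(z)<3\delta,\ \sum_h\rho^h>\vartheta\Big\}
$$
is nonempty. It contains a point $z^*$ with $E(z^*)\ne0$. Let $\mathcal C$ be its component. The inequalities in item 2 hold at $z^*$, so they hold on the whole refined component containing $z^*$, which lies inside $\mathcal C$. The sample point of that component has residual at most $5\delta$ and is accepted.

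Thus every failed threshold is at least $\hat J^*$. Bisection with $O(\ell)$ tests gives a successful threshold within $2^{-\ell}/4$ of a failed one. Return this threshold and its policy. ∎

**Proof of Theorem 1.** Apply Lemma 1 with $\ell+O(1)$ in place of $\ell$. Round the coefficients and clip the approximations to $[-B,B]$. The result is a tame model. By Lemma 2, its value is within $2^{-\ell}/4$ of the true value for every policy. Apply Proposition 2 with accuracy $2^{-\ell}/4$.

It remains to make (3) a finite program. By Fact 1, on every axis-parallel line in $(s,\xi)$, the coordinates of $a_{\lambda,x}$ have $\ell^{O(1)}$ monotone pieces. Round $(s,\xi)$ one coordinate at a time, and then the action, to $C\ell$ bits. This changes the action by at most $\ell^{O(1)}2^{-C\ell}$ in mean. Densities in $\mathcal M$ are uniformly bounded and $f_h,r_h$ are Lipschitz in $a$, so the argument of Lemma 2 makes the change in value negligible. The maximizer at a rational input is computable by Fact 1. ∎

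## C Regret Bound Proof

**Proof of Theorem 2.** We keep $O(\ell)$ bits of the observations, of the regression coefficients, and of a square root of $V_{t,h}^{-1}$. The resulting errors in predictions and bonuses are $O(1/T)$ and are absorbed in $C_0$.

**Step 1: Calibration.** Fix $h$ and a coordinate of $f_h$, and take $\theta$ from Lemma 1. The responses are $\theta^\top\phi_i+\omega_i+u_i$, with $|u_i|=O(1/T)$. The ridge estimate satisfies
$$
\|\hat\theta-\theta\|_V\le\Big\|\sum_i\phi_i\omega_i\Big\|_{V^{-1}}+|u|_2+|\theta|_2 .
$$
Theorem 1 of Abbasi-Yadkori et al. (2011) bounds the first term by $\sigma\sqrt{\log\det V+2\log(1/\delta)}$ at all times, with probability $1-\delta$. Here $\det V\le(1+T)^d$ and $|\theta|_2\le B\sqrt d$. By a union bound, with probability at least $1-1/T$,
$$
|f_h-\hat f_{t,h}|+|r_h-\hat r_h|\le b_{t,h}\quad\text{on }\mathcal Z,\text{ for all }t,h.
$$
The complementary event contributes $O(1)$ to the regret.

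**Step 2: Optimism.** Fix $t$, and let $\tilde J$ be the value in the model with bonuses. By Lemma 2, every policy satisfies
$$
J(\pi)\le\tilde J(\pi)\le J(\pi)+2C_1\sum_h\hat b_h(\pi).
$$
Therefore $J^*-J(\pi_t)\le2C_1\sum_h\hat b_h(\pi_t)+O(1/T)$.

**Step 3: Passing to the real flow.** Let $\bar b_h$ be the expectation of $b_{t,h}(z_{t,h})$ given the previous episodes. By Lemma 1, (2) and $V_{t,h}\succeq I$, the bounded function $b_{t,h}$ is $O(d\ell^2)$-Lipschitz in $\operatorname{dist}$. Lemma 2 gives
$$
\hat b_h\le\bar b_h+Cd\ell^2\sum_{j<h}\hat b_j,\qquad\text{so}\qquad\sum_h\hat b_h\le(Cd\ell^2)^H\sum_h\bar b_h .
$$
The matrix determinant lemma gives $\sum_t\min\{1,\|\phi(z_{t,h})\|^2_{V_{t,h}^{-1}}\}\le2d\log(1+T)$. Taking expectations and applying Cauchy–Schwarz,
$$
R_T\le C(Cd\ell^2)^H\,d\ell\,\sqrt T .
$$
Substituting the bound on $d$ proves the regret claim.

**Step 4: Time.** The planned model is built from $O(1)$ polynomial pieces by clipping and taking one square root, so it is tame. Proposition 2 and the rounding in Appendix B.3 apply. Updating the regression costs $(d\ell)^{O(1)}$, which is smaller. ∎

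**Proof of Corollary 1.** Restart the algorithm every $T_0$ episodes, where $\log T_0\sim c'(\log T/\log\log T)^{2/p}$. For small $c'>0$, each episode takes time at most $T$. For large $T$, the regret is at most $\lceil T/T_0\rceil T_0^{2/3}$. ∎

## D Lower Bound Proof

ETH states that 3-SAT on $M$ variables cannot be solved in time $2^{cM}$ for some $c>0$. Randomized ETH makes the same statement for bounded-error algorithms.

By sparsification (Impagliazzo et al., 2001) and the standard linear-size reduction, each hypothesis implies the corresponding $2^{\Omega(M)}$ bound for the following problem. There are $M$ Boolean variables, each occurring in $O(1)$ clauses of three literals. One must decide whether some assignment makes exactly one literal true in every clause. We take $M$ large.

### D.1 Compressing the formula

We group variables as in Lokshtanov et al. (2011), and pack the clauses using the Chinese remainder theorem.

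**Lemma 6.** In polynomial time, such a formula can be converted into an equivalent integer system
$$
Ay=c,\qquad y_i\in Y_i\quad(1\le i\le n_0).
$$
Here $n_0=\Theta(M/\log M)$ and $|Y_i|\le M^{1/(2p)}$. There are $O(M)$ equations, and all numbers have modulus at most $U=2^{O(\log M\log\log M)}$.

*Proof.* Divide the variables into blocks of size $b=\lfloor(\log_2M)/(2p)\rfloor$. Each clause shares a block with $O(b)$ others. Greedily color the clauses with $O(b)$ colors so that clauses meeting the same block have different colors. Split the color classes until each has at most $M/b$ clauses. There are still $O(b)$ colors.

Give the colors $\kappa$ distinct primes $m_\kappa\in(b,b^2]$, and put $Q=\prod_\kappa m_\kappa=2^{O(b\log b)}$. Let $\tau=\lfloor\log_4b\rfloor$. Within each color, give the clauses distinct positions $(j,u)$, with row $1\le j\le\lceil M/(b\tau)\rceil$ and digit $0\le u<\tau$.

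Define integers in $[0,Q)$ by their residues modulo each $m_\kappa$:

- For an assignment of block $i$, the residue of $y_i$ is the number of true literals that it contributes to its clause of color $\kappa$, or zero if there is none. These integers form $Y_i$.
- The residue of $A_{ji}$ is $4^u$ if that clause has position $(j,u)$, and zero otherwise.
- The residue of $c_j$ is the sum of $4^u$ over the clauses of color $\kappa$ in row $j$.

Modulo $m_\kappa$, the sum $\sum_iA_{ji}y_i$ equals the number whose base-four digits are the true-literal counts of these clauses. That number is less than $4^\tau<m_\kappa$. The assignment is therefore valid exactly when $\sum_iA_{ji}y_i\equiv c_j\pmod Q$ for every $j$.

Each congruence says that $\sum_iA_{ji}y_i-c_j=Qv_j$ for an integer $0\le v_j<MQ$. Write $v_j$ using $O(\log b)$ digits in base $2^b$, and treat them as new variables. There are $O(M/(b\log b))$ rows, so this adds $O(M/b)$ variables. ∎

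Put $K=\lceil n_0^{1/p}\rceil$. For large $M$ we have $|Y_i|\le K$ and $2n_0U\le2^{K/2}$. Define
$$
P_i(t)=\prod_{v\in Y_i}(t-v)^2,\qquad F(y)=\sum_iP_i(y_i)+|Ay-c|^2,\qquad\Gamma=2^{-2K^2}.
$$
If the system is feasible, $F$ vanishes at a solution. Otherwise $F\ge\Gamma$ on $\mathbb R^{n_0}$. Indeed, if some $y_i$ is at distance at least $2^{-K}$ from $Y_i$, then $P_i(y_i)\ge\Gamma$. If none is, rounding $y$ into $\prod_iY_i$ shows that some equation is violated by at least $1/2$.

### D.2 Proof of Theorem 3

It suffices to treat $H=2$ and $q=1$, since additional steps and action coordinates can be ignored. Let $\mu_0$ be uniform. Call a quantity *moderate* if its modulus is at most $2^{O(K^2)}$.

**Step 1: Encoding the unknowns in a policy.** For $k\in\{1,\dots,K\}^p$, the functions
$$
\psi_k(s)=2^{p/2}\prod_{j=1}^p\sin(2\pi k_js_j)
$$
are orthonormal. Their evaluation matrix on the grid $\{1,\dots,K\}^p/(2K+2)$ is a discrete sine transform, equal to $(K+1)^{p/2}$ times an orthogonal matrix. Choose $n_0$ distinct grid points $s^1,\dots,s^{n_0}$.

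For a policy at step zero, define
$$
\alpha_k=\mathbb E[a\psi_k(s)],\qquad\bar a=\sum_k\alpha_k\psi_k,\qquad y_i=2^K\bar a(s^i).
$$
Then $|\alpha|\le1$ and $|\bar a|\le(2K)^{p/2}$. Moreover,
$$
\rho^2:=\mathbb E(a-\bar a(s))^2=\mathbb Ea^2-|\alpha|^2 .
$$
Let $D_i$ be the Dirichlet kernel centered at $s^i$, of order $2K^2$ in each coordinate. The trigonometric polynomial $P_i(2^K\bar a)$ has at most this order, so
$$
\int D_i(s)P_i(2^K\bar a(s))\,ds=P_i(y_i).
$$
Consider
$$
\operatorname{cost}(\pi)=W\big(\mathbb Ea^2-|\alpha|^2\big)+\mathbb E\sum_iD_i(s)P_i(2^Ka)+|Ay-c|^2 .
$$
The derivative of $\sum_iD_i(s)P_i(2^Ka)$ in $a$ is bounded by a moderate $L$ for $|a|\le(2K)^{p/2}$. With $W=L^2/\Gamma$, we get
$$
\operatorname{cost}(\pi)\ge F(y)+W\rho^2-L\rho\ge F(y)-\Gamma/4.
$$
If the system is infeasible, every policy thus has cost at least $3\Gamma/4$.

If it has a solution $y$, choose $\bar a$ in the span of the $\psi_k$ with values $2^{-K}y_i$ at the $s^i$ and zero at the other grid points. For large $M$, this function is 1-Lipschitz and takes values in $[-1,1]$. The deterministic policy $a=\bar a(s)$ has cost zero.

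**Step 2: Reading the policy from the population.** Set $f_0(s,a,\mu)=s+(\eta a,0,\dots,0)$. Obtain $\chi_k$ from $\psi_k$ by replacing its first sine with $-\cos(2\pi k_1s_1)/(2\pi k_1)$. Then $\partial_1\chi_k=\psi_k$ and $\int\chi_k=0$. Convolution with the noise multiplies $\chi_k$ by $e^{-2\pi^2\sigma^2|k|^2}$. Hence
$$
\hat\alpha_k(\mu_1):=\frac{e^{2\pi^2\sigma^2|k|^2}}{\eta}\int\chi_k\,d\mu_1=\alpha_k+O(K\eta).
$$
Define $\hat y$ from $\hat\alpha$ in the same way as $y$ from $\alpha$. Choose $1/\eta$ moderate and large enough that replacing $(\alpha,y)$ by $(\hat\alpha,\hat y)$ changes the cost by at most $\Gamma/8$. Set
$$
r_0(s,a)=-\zeta\Big(Wa^2+\sum_iD_i(s)P_i(2^Ka)\Big),\qquad r_1(\mu)=\zeta\big(W|\hat\alpha(\mu)|^2-|A\hat y(\mu)-c|^2\big).
$$
Both expressions in parentheses are entire, and moderate on the complex 1-neighborhood of $\mathcal Z$. Some moderate $1/\zeta$ therefore gives Assumption 1 with $B=4$ and $\varrho=1$. All evaluations take time polynomial in $M$, the query length and the requested number of bits.

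With $\varepsilon=\zeta\Gamma/8$, we have proved
$$
J^*\ge-\varepsilon\ \text{ if the formula has a solution},\qquad J^*\le-5\varepsilon\ \text{ otherwise}.\tag{7}
$$
Here $\ell=\lceil\log_2(1/\varepsilon)\rceil=O((M/\log M)^{2/p})$, so $\ell^{p/2}\log\ell=O(M)$. A planner as in part 1, with sufficiently small $c$, would contradict ETH.

**Step 3: Learning.** Let $p\ge2$, so that $\ell=o(M)$. Fix a polynomial-time learner and run it on this instance with $T=\lceil2^{c'M}\rceil$.

We can simulate its feedback in time $T^{O(1)}$. The dynamics are known to us, and sampling the learner's policies estimates all requested Fourier coefficients up to $T^{-C}$, with total failure probability at most $1/100$. Sampling also estimates the value of a policy up to $\varepsilon$, with the same failure probability, in time $2^{O(\ell)}T^{O(1)}$. For small $c'>0$, the total time is below the randomized ETH bound.

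For this $T$ we have $(\log T/\log\log T)^{2/p}=\Omega(\ell)$. If part 2 failed for every constant, the regret would be at most $\varepsilon T/10$ for all large $M$. By Markov's inequality, the policy of a uniformly random episode would be $\varepsilon$-optimal with probability at least $9/10$. Its estimated value would distinguish the two cases of (7), a contradiction. ∎

## E Gaussian Processes

**Proof of Theorem 4.** We use finite-dimensional approximation, as in Vakili et al. (2021). Take $\ell=\lceil\log_2T\rceil$ in Lemma 1, and let $S$ evaluate RKHS functions at $z_1,\dots,z_T$. The image of the unit ball under $S$ lies within Euclidean distance $T^{-1/2}$ of a subspace of dimension at most $d$.

All eigenvalues of the kernel matrix $SS^*$ after the first $d$ are therefore at most $1/T$. The first $d$ are at most $T$. Hence
$$
\gamma_T\le\tfrac d2\log(1+T)+\tfrac12 .
$$

For the stated kernel, let $m(\mu)$ be the kernel mean embedding. It extends to a bounded linear map from $X$ to a complexified Hilbert space. Put $u=(s,a,m(\mu))$. The feature map
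$$
u\mapsto e^{-u\cdot u}\Big(\sqrt{2^j/j!}\;u^{\otimes j}\Big)_{j\ge0},
$$
with $u\cdot u$ the bilinear product, is entire and has norm $e^{2\|\operatorname{Im}u\|^2}$. The unit ball of the RKHS thus satisfies Assumption 1 uniformly. ∎
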